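# Metric Learning with Adversarial Training: The Exact Order of the Generalization Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Dong, Guo and Xue bounded the generalization gap of an adversarially trained, $L_1$-regularized Mahalanobis distance by $O(\lambda^{-1}\sqrt{\log P/n})$, where $\lambda$ is the regularization parameter, $P$ the feature dimension and $n$ the sample size. In this paper, we determine the worst-case gap of the same estimator up to absolute constants, jointly in $n$, $P$, $\lambda$ and the confidence level. For $P\le 1/\lambda$ and $n\ge P/\lambda$, its order is
$$\sqrt{\frac{P}{\lambda n}}+\frac{P}{\lambda n}\sqrt{\min\Big\{P,\log\frac{e}{\lambda P}\Big\}},$$
so the exponent of $1/\lambda$ in the leading term is halved. The upper bound needs no new assumption, and the matching lower bound holds at every sample size. Moreover, we show that this rate depends on the form of the perturbation. With arbitrary perturbation sets, the first term is unchanged and the second becomes $P^{3/2}/(\lambda n)$, which is again optimal.

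**Keywords:** Metric learning · Adversarial training · Generalization bounds.

## 1 Introduction

A nearest neighbor classifier is only as reliable as its distance function. To obtain a distance that tolerates ambiguous features, Yang et al. [20] train it against the worst-case perturbation of each instance. Their main theorem bounds the resulting generalization gap when the distance matrix is penalized by its elementwise 1-norm.

That theorem leaves three questions open. First, it is informative only when $n\gg\lambda^{-2}$, whereas the experiments of [20] use $\lambda$ between $10^{-5}$ and $10^{-2}$ in moderate dimension. Can the dependence on $\lambda$ be reduced? Second, there is no lower bound. How large can the gap actually be? Third, the adversary moves one point of each triplet within a box. What happens for other sets, such as those designed for categorical features?

This paper answers all three. Firstly, we prove a bound that is never of larger order than that of [20], and is polynomially smaller when $P$ is polynomially smaller than $1/\lambda$. Secondly, we show that every term of it, including each logarithm, is necessary. Finally, we find the corresponding rate for arbitrary perturbations of all three points.

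## 2 Related Work

This section compares existing bounds with ours and names the sources of our techniques.

**Generalization of metric learning** The bound of [20] has the order obtained by Cao et al. [5] without an adversary. Wen et al. [19] prove $O(n^{-1/2})$ bounds for pairwise perturbations and faster rates for smooth losses. Zou and Liu [21] study adversarial contrastive learning. The optimistic rates of [18, 16] also assume smoothness, which the hinge loss lacks. These works do not identify the optimal dependence on $\lambda$ and $P$ for the present estimator.

**Regularized convex learning** Two results are closest to ours. Alishahi et al. [1] show that, with an $L_1$ penalty and Euclidean bounds on the data, a sample size essentially linear in $1/\lambda$ suffices for Lipschitz functions of one linear form. This is a precedent for the scale $P/\lambda$, but the adversarial loss involves $P+1$ linear forms. Carmon et al. [6] treat general convex losses. In our setting their bound on the excess objective has order $\lambda^{-1}(\sqrt{\log P/n}+P^2\log n/n)$. We adopt their decomposition into a linear term and a Bregman divergence, and prove sharper estimates for both.

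**Other techniques** We combine the random approximation argument of Schapire et al. [17] with multilevel Monte Carlo [8]. The lower bounds adapt the coupon collector argument for consistent learners [2] and Feldman's use of codes [7]. Lemma 5 is a rank-one version of a known property of random polytopes [13], and uses the block argument of Montgomery-Smith [15]. For recent tight bounds on the classification error of $L_1$-normalized predictors, see [10].

## 3 Methodology

We fix the notation, explain informally where the rate comes from, and then state the results.

### 3.1 Preliminaries

Let $z_i=(x_i,y_i)$, $i=1,\dots,n$, be i.i.d., with $n\ge3$ and $x_i\in\mathcal X\subset\mathbb R^P$. Write $x_{\max}=\sup_{x,x'\in\mathcal X}\|x-x'\|_\infty$ and $d_M^2(x,x')=(x-x')^TM(x-x')$. For matrices, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are elementwise norms. The adversarial loss of [20] is
$$\tilde\ell_M(z_i,z_j,z_l)=\mathbb 1[y_i=y_j\ne y_l]\Big[\tau+\max_{\|\delta_i\|_\infty\le\varepsilon}\{d_M^2(x_i+\delta_i,x_j)-d_M^2(x_i+\delta_i,x_l)\}\Big]_+.\tag{1}$$
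Let $\tilde R(M)$ be its expectation, and $\tilde R_n(M)$ its average over ordered triples of distinct indices. The learned metric $M_z$ solves
$$\min_{M\succeq0}\ \tilde R_n(M)+\lambda\|M\|_1.\tag{2}$$
The solution need not be unique, so we let $\Gamma$ be the largest value of $\tilde R(M_z)-\tilde R_n(M_z)$ over all solutions.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. Define
$$B=\max\Big\{1,\frac{2x_{\max}(x_{\max}+\varepsilon)}{\lambda}\Big\},\qquad D=B\min\{B,P\}\log\Big(e+\frac PB\Big),$$
$$\rho=\begin{cases}\min\big\{1,\sqrt{\log(eP^2/n)/n}\big\},&n\le P^2,\\[2pt] \dfrac Pn\sqrt{\min\{P,\log(en/P^2)\}},&n>P^2.\end{cases}$$
For $0<\delta<1$, put $p=\log(3/\delta)$ and
$$\Psi=\min\Big\{1,\sqrt{\frac{D+Bp}{n}}\Big\}+B\rho+B\min\Big\{1,\frac pn\Big\}.\tag{3}$$
In this notation, the bound of [20] has order $\tau B\sqrt{(\log P+p)/n}$.

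### 3.2 Geometric Interpretation

This paragraph is only a guide to the proofs. Suppose $P\le B$. A matrix that spreads its $L_1$ budget over all $P^2$ entries can adjust about $P^2$ losses independently, but each only by about $\tau B/P$. The mean loss at the optimum is at most $\tau$, so losses of this size occupy a region of probability at most about $P/B$. Fitting the sampling noise in that region gains $\tau\sqrt{BP/n}$. The term $\tau B\rho$ comes from a different region, consisting of triplets that the sample misses.

### 3.3 Theoretical Analysis

**Theorem 1.** *For every distribution, all $\lambda,\tau>0$, $\varepsilon\ge0$ and $0<\delta<1$, with probability at least $1-\delta$,*
$$\Gamma\le C\tau\Psi.$$

**Theorem 2.** *Let $n\ge3$, $\min\{B,P\}\ge C$, $0\le\varepsilon\le x_{\max}/40$ and $0<\delta\le c$. There is a two-class distribution on a cube of side $x_{\max}$ such that, with probability at least $\delta$,*
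$$\Gamma\ge c\tau\Psi.$$

**Theorem 3.** *Let $\varepsilon\le x_{\max}$. Suppose the adversary in (1) instead perturbs all three points, using an arbitrary nonempty subset of $[-\varepsilon,\varepsilon]^{3P}$ that may depend measurably on the triplet. Then Theorem 1 holds with $\rho$ replaced by $P^{3/2}/n$. If $n\ge P^2$ and $\varepsilon=x_{\max}/40$, Theorem 2 holds with the same replacement for a suitable choice of these subsets.*

The upper bounds are proved in Appendices A and B, and the lower bounds in Appendix C.

Three remarks are in order. First, $\Psi\le CB\sqrt{(\log P+p)/n}$ always, so Theorem 1 contains the bound of [20] up to a constant. For fixed $\delta$ and $n\ge D$,
$$\Psi\asymp\begin{cases}\sqrt{\dfrac{BP}{n}}+\dfrac{BP}{n}\sqrt{\min\{P,\log(eB/P)\}},&P\le B,\\[8pt] B\sqrt{\dfrac{\log(eP/B)}{n}},&P\ge B.\end{cases}$$
In fixed dimension the gap therefore vanishes when $\lambda n\to\infty$, while the earlier bound needs $\lambda^2n\to\infty$. For $\lambda=n^{-1/2}$, the guarantee improves from $O(1)$ to $O(n^{-1/4})$.

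Second, Theorem 2 includes $\varepsilon=0$. In its range, the adversary in (1) thus costs only a constant factor in the worst case. This is not true of every adversary: for $B\asymp P$ and $n\asymp P^2$, the gap in Theorem 3 is larger by a factor of order $\sqrt P$. The upper bound of Theorem 3 applies in particular to the hinge loss with the categorical perturbation set of [20].

Third, the lower bounds use real-valued features. Those for the square-root term hold for every solution of (2) when $n\ge CBp$. Those for the other terms use the worst solution, as the definition of $\Gamma$ permits.

## 4 Conclusions and Future Work

We have determined the worst-case generalization gap of problem (2) up to absolute constants, together with the extra cost of arbitrary perturbation sets. We have not optimized the constants. It remains open whether a particular tie-breaking rule reduces the term $B\rho$, and whether the lower bounds persist for integer-coded features.

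# Supplementary Material

## A Decomposition of the Worst-Case Loss

Put $d=P^2$, $m=\lfloor n/3\rfloor$ and $\Theta=\{\theta\in\mathbb R^{P\times P}:\|\theta\|_1\le1\}$. For a function $g$ of a triplet $w=(z_i,z_j,z_l)$, let $\mathsf Eg$ be its expectation, $\mathsf Ug$ its average over all training triplets, and $\mathsf Ag$ its average over $m$ independent triplets.

Substitute $M=\tau\theta/\lambda$ and divide the loss by $\tau B$. The expression maximized in (1) is affine in $\delta_i$, with gradient $2M(x_l-x_j)$. The normalized loss is therefore
$$f_\theta(w)=\mathbb 1[y_i=y_j\ne y_l]\,\big[1/B+\langle X,\theta\rangle+\|\theta v\|_1\big]_+,\tag{4}$$
where
$$X=\frac{(x_i-x_j)(x_i-x_j)^T-(x_i-x_l)(x_i-x_l)^T}{\lambda B},\qquad v=\frac{2\varepsilon(x_l-x_j)}{\lambda B}.$$
Note that $\|X\|_\infty+\|v\|_\infty\le1$. Formula (4) defines a convex function of $\theta\in\mathbb R^{P\times P}$. It is 1-Lipschitz for the norm
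$$\|\theta\|_\square=\max_{\alpha,\beta\in[-1,1]^P}\alpha^T\theta\beta\le\|\theta\|_1.$$
In the setting of Theorem 3, perturbed differences have entries of size at most $3x_{\max}$. After multiplying $B$ by 9, which affects only constants, the normalized loss is again convex and 1-Lipschitz for $\|\cdot\|_\square$. The rest of this appendix applies to both losses.

Let $\hat\theta$ correspond to any solution of (2), and let $\theta^*$ minimize $\mathsf Ef_\theta+\|\theta\|_1/B$ over $\theta\succeq0$. Comparison with $\theta=0$ gives
$$\hat\theta,\theta^*\in\Theta,\qquad \mathsf Uf_{\hat\theta}\le1/B,\qquad\mathsf Ef_{\theta^*}\le1/B.\tag{5}$$
Every subgradient of $\mathsf Ef_\theta$ is the expectation of a measurable selection of subgradients [3]. By optimality, we may thus choose subgradients $a(w)$ of $f_\theta(w)$ at $\theta^*$ such that $h_\theta=\langle a,\theta-\theta^*\rangle$ satisfies
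$$\mathsf Eh_\theta+(\|\theta\|_1-\|\theta^*\|_1)/B\ge0\qquad\text{for all }\theta\succeq0.\tag{6}$$
The Lipschitz property gives $|\langle a,\theta\rangle|\le\|\theta\|_\square$, and so $\|a\|_\infty\le1$. Following [6], define the Bregman divergence
$$b_\theta=f_\theta-f_{\theta^*}-h_\theta.$$
On $\Theta$ we have $0\le f_\theta\le2$ and $0\le b_\theta\le4$.

## B Proof of Generalization Bound

We first list the standard tools. The $\sigma_i$ are independent random signs.

**Contraction** [14, Lemma 5]. For 1-Lipschitz $\varphi_i$ and any functions $G,t_i$,
$$\mathbb E\sup_u\Big[G(u)+\sum_i\sigma_i\varphi_i(t_i(u))\Big]\le\mathbb E\sup_u\Big[G(u)+\sum_i\sigma_it_i(u)\Big].$$

**Talagrand's inequality** [4, Ch. 12]. Consider a class of functions bounded by $h$, with variances at most $V$ and Rademacher complexity $\mathcal R=\mathbb E\sup_g\frac1m\sum_i\sigma_ig(w_i)$. With probability at least $1-e^{-y}$,
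$$\sup_g(\mathsf E-\mathsf A)g\le C\big(\mathcal R+\sqrt{Vy/m}+hy/m\big).\tag{7}$$
If the functions are nonnegative, then with the same probability all of them satisfy
$$\mathsf Eg\le2\mathsf Ag+r,\qquad r=C(\mathcal R+h(y+1)/m).\tag{8}$$
To see this, apply (7) with $y+j$ to $\{g:\mathsf Eg\le2^jr\}$ for each $j\ge1$. Here $V\le2^jrh$, so the deviation is at most $2^{j-2}r$.

**Maurey sampling.** Put $\phi(x)=\min\{x^{2/3},x^{1/4}\}$. Let $H_N(s)$ be the logarithm of the number of $u\in\mathbb Z^N$ with $\|u\|_1\le s$. That number is at most $\binom{2N+\lfloor s\rfloor}{2N}$, so
$$H_N(s)\le C\min\{s\log(e+N/s),\,N\log(e+s/N)\}\le CN\phi(s/N).$$
For $\|u\|_1\le1$ and an integer $s\ge1$, let $u^{(s)}$ be the average of $s$ i.i.d. vectors in $\{0,\pm e_1,\dots,\pm e_N\}$ with mean $u$. It lies in a fixed set of size $e^{H_N(s)}$. For $\|v\|_\infty\le1$, Hoeffding's inequality gives $\|\langle u^{(s)}-u,v\rangle\|_{\psi_2}\le C/\sqrt s$, where $\psi_2$ denotes the sub-Gaussian norm.

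**Dual Sudakov inequality** [12, Sec. 3.3]. For any seminorm on a Euclidean space, the Euclidean unit ball is covered by $e^{Cs}$ seminorm balls of radius $\mathbb E\|G\|/\sqrt s$, where $G$ is standard Gaussian.

**Splitting.** Write $\mathcal W(T)=\mathbb E\sup_{x\in T}\langle\sigma,x\rangle$. If $T=\bigcup_{j\le N}T_j$ has Euclidean diameter at most $r$, concentration of convex Lipschitz functions [4, Ch. 6] gives
$$\mathcal W(T)\le\max_j\mathcal W(T_j)+Cr\sqrt{\log N}.\tag{9}$$

The first lemma handles the dependence of the worst-case perturbation on the metric. We cannot use display (8) of the supplement of [20] here, since it removes the supremum over $M$ while a sign vector still depends on $M$.

**Lemma 1.** *For $0<s\le d$, the set $\Theta$ splits into at most $e^{H_d(s)}$ cells with the following property. For every cell $\Theta'$, all $c_{ik}\in[-1,1]^P$ and every 1-Lipschitz $\varphi$,*
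$$\mathbb E\sup_{\theta\in\Theta'}\sum_{i=1}^m\sigma_i\sum_{k=1}^P\varphi(\langle\theta_{k\cdot},c_{ik}\rangle)\le C\sqrt{m\log(ed/s)}.$$
*For the loss (4), the classes $\{f_\theta\}$ and $\{b_\theta\}$ restricted to a cell have Rademacher complexity at most $C\sqrt{\log(ed/s)/m}$.*

*Proof.* Round each entry toward zero to a multiple of $1/s$, and group the matrices with the same rounding $\theta^0$. Then $u=\theta-\theta^0$ satisfies $\|u\|_1\le1$ and $\|u\|_\infty\le1/s$.

For $y\ge0$, add $y(1-\|u\|_1)\ge0$ inside the supremum and keep only the constraint $\|u\|_\infty\le1/s$. The supremum now separates over rows. Contraction in each row bounds its expectation by
$$y+\frac1s\sum_{k,l}\mathbb E\Big[\Big|\sum_i\sigma_ic_{ikl}\Big|-y\Big]_+\le y+\frac ds\sqrt{2\pi m}\,e^{-y^2/(2m)}.$$
Take $y=\sqrt{2m\log(d/s)}$. For the last assertion, remove the hinge by contraction and apply the bound separately to $\langle X,\theta\rangle$, $\|\theta v\|_1$ and $\langle a,\theta\rangle$. ∎

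The next lemma will control the linear term $h_\theta$.

**Lemma 2.** *Let $A\in[-1,1]^{m\times d}$, $\Lambda>0$ and $1\le k\le d$. Suppose that $\Lambda\sqrt k\ge m$ or $k=d$. Then $K=\{u:\|u\|_1\le1,\ \|Au\|_1\le\Lambda\}$ satisfies*
$$\mathcal W(AK)\le C\sqrt{\Lambda\sqrt k\,\log(ed/k)}.$$

*Proof.* Put $r_0^2=\Lambda/\sqrt k$. Let $K'\subset K$ be such that $AK'$ has diameter at most $r$, where $r\ge r_0$. We claim that, for each integer $s\ge1$, $K'$ splits into at most $\exp(Cs\log(e+d/s))$ parts, within each of which
$$\|Au-Au'\|_6^6\le Ckr^2/s^3.\tag{10}$$

If $\Lambda\sqrt k\ge m$, let $I$ consist of all $m$ coordinates. Otherwise $k=d$, and we let $I=\{i:\Pi_{ii}>r^{-2}\}$, where $\Pi$ is the orthogonal projection onto the range of $A$. In both cases $|I|\le kr^2$.

Maurey sampling gives $\mathbb E\|(Au^{(s)}-Au)_I\|_6^6\le C|I|/s^3$. Assigning to each $u$ a value of $u^{(s)}$ that meets this bound handles the coordinates in $I$. If other coordinates remain, then
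$$\mathbb E\|(\Pi G)_{I^c}\|_6^6=15\sum_{i\notin I}\Pi_{ii}^3\le15d/r^4.$$
The set $AK'$ lies in a ball of radius $r$ in the range of $A$. By the dual Sudakov inequality, a further split into $e^{Cs}$ parts handles $I^c$. This proves (10).

Within a part, Hölder's inequality applied to $x=Au-Au'$ gives
$$\|x\|_2^{10}\le\|x\|_1^4\|x\|_6^6\le Cr_0^8k^3r^2/s^3.$$
The diameter is therefore at most $r/2$ if $s=\lceil Ck(r_0/r)^{8/3}\rceil$.

Since $\|x\|_2^2\le\|x\|_\infty\|x\|_1$, the diameter of $AK$ is at most $2k^{1/4}r_0$. Apply (9) successively at $r=2^jr_0$ for $j=J,\dots,1$, where $2k^{1/4}\le2^J<4k^{1/4}$. At these scales $k2^{-8j/3}\ge c$, so $s\asymp k2^{-8j/3}$. The total cost is at most
$$Cr_0\sqrt{k\log(ed/k)}\sum_{j\ge1}2^{-j/3}\sqrt j\le Cr_0\sqrt{k\log(ed/k)},$$
which is the claimed order.

It remains to treat a part of diameter at most $r_0$. If $k=d$, its width is at most $r_0\mathbb E\|\Pi\sigma\|_2\le r_0\sqrt d$. Otherwise, split it by the cells of Lemma 1 with $s=k$. By (9), its width is at most $C(r_0\sqrt k+\sqrt m)\sqrt{\log(ed/k)}$, and $m\le kr_0^2$. ∎

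In the following two lemmas, $g_\theta$ stands for either $f_\theta$ or $b_\theta$. Replacing $\theta$ by $\theta^{(s)}$ biases $\|\theta v\|_1$, so we correct the bias by resampling a few rows at higher precision.

**Lemma 3.** *For the loss (4) and every $s>0$, there is a set of functions $\mathcal G_s$ with $\log|\mathcal G_s|\le Cd\,\phi(s/d)$ and the following property. For each $\theta\in\Theta$ there is a random $\hat g\in\mathcal G_s$ such that $\|\hat g(w)-g_\theta(w)\|_{\psi_2}\le C/\sqrt s$ for every $w$.*

*Proof.* For $s<1$ take $\hat g=0$. Let $s\ge1$. The terms $\langle X,\theta\rangle$ and $\langle a,\theta\rangle$ are approximated using $\theta^{(\lceil s\rceil)}$. As the hinge is 1-Lipschitz, it suffices to approximate $\|\theta v\|_1$.

Divide each nonzero row $\theta_{k\cdot}$ into $\lceil P\|\theta_{k\cdot}\|_1\rceil$ equal vectors, multiply them by $P$, and pad the list with zeros. This gives $u_1,\dots,u_{2P}$ with $\|u_k\|_1\le1$ and
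$$\|\theta v\|_1=2\,\mathbb E|\langle u_\kappa,v\rangle|,$$
where $\kappa$ is a uniform index. Set
$$N=\min\{s,P\},\quad s_j=4^j\lceil s/N\rceil,\quad J=\lceil\log_4N\rceil,\quad\mu_j=\mathbb E|\langle u_\kappa^{(s_j)},v\rangle|.$$
Then $|2\mu_J-\|\theta v\|_1|\le C/\sqrt s$. We estimate each term of $\mu_J=\mu_0+\sum_{j=1}^J(\mu_j-\mu_{j-1})$ without bias.

If $s\ge P$, estimate $\mu_0$ by averaging $|\langle u_k^{(s_0)},v\rangle|$ over all $2P$ indices, sampled independently. Each centered term has $\psi_2$-norm at most $C/\sqrt{s_0}$. If $s<P$, average $\lceil s\rceil$ independent copies of $|\langle u_\kappa^{(1)},v\rangle|\in[0,1]$. In both cases the error has $\psi_2$-norm at most $C/\sqrt s$.

For $j\ge1$, average $n_j=\lceil N2^{-3j/2}\rceil$ independent copies of
$$|\langle u_\kappa^{(s_j)},v\rangle|-|\langle u_\kappa^{(s_{j-1})},v\rangle|,$$
with the same $\kappa$ in both terms. Each copy has $\psi_2$-norm at most $C/\sqrt{s_j}$. The error of the average thus has norm at most $C/\sqrt{n_js_j}\le C2^{-j/4}/\sqrt s$, which is summable in $j$.

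As a function of $v$, the estimate is determined by the list of sampled vectors. For $j\le J$ we have $N2^{-3j/2}\ge1/3$, and $\phi(4^jx)\le2^{4j/3}\phi(x)$. The logarithm of the number of lists is therefore at most
$$C\sum_{j=0}^JN2^{-3j/2}P\phi(s_j/P)\le CNP\phi(s_0/P).$$
For $s\ge P$ this is at most $Cd\phi(s/d)$. For $s<P$ it equals $CsP^{1/3}\le C(sP)^{2/3}=Cd\phi(s/d)$. ∎

**Lemma 4.** *Let $Z=\sup_{\theta\in\Theta}[\mathsf Eg_\theta-8\mathsf Ag_\theta]_+$ and $p\ge1$. For both losses, $\|Z\|_{L_p}\le C(P^{3/2}+p)/n$. For the loss (4), $\|Z\|_{L_p}\le C(\rho+p/n)$.*

*Proof.* For a fixed event $S$, Chernoff's bound gives $\Pr[\mathsf E\mathbb 1_S>2\mathsf A\mathbb 1_S+y]\le e^{-my/8}$. Hence, for a finite class $\mathcal G$ and $0<t\le4$,
$$\Big\|\max_{\hat g\in\mathcal G}\big[(\mathsf E-2\mathsf A)\mathbb 1[\hat g>3t/4]\big]_+\Big\|_{L_p}\le C\frac{\log|\mathcal G|+p}{m}.\tag{11}$$
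We use this to find variables $Y_t\ge0$ such that, for all $\theta\in\Theta$,
$$\mathsf E\mathbb 1[g_\theta>t]\le2\mathsf A\mathbb 1[g_\theta>t/2]+Y_t.\tag{12}$$
Integration then gives $\mathsf Eg_\theta\le4\mathsf Ag_\theta+\int_0^4Y_t\,dt$.

*Both losses.* The norm $\|\cdot\|_\square$ is a maximum over $4^P$ pairs of sign vectors, so $\mathbb E\|\theta^{(s)}-\theta\|_\square\le C\sqrt{P/s}$. Also, $g_\theta$ is 2-Lipschitz in this norm. With $s=\lceil CP/t^2\rceil$, we obtain $e^{H_d(s)}$ functions that approximate every $g_\theta$ uniformly within $t/4$. Thus (12) holds with
$$\|Y_t\|_{L_p}\le C\big(d\,\phi(1/(Pt^2))+p\big)/m.$$
Since $\int_0^\infty\phi(x^{-2})\,dx<\infty$, Minkowski's inequality proves the first assertion.

For the loss (4), apply (11) to $\mathcal G_s$ and average over the random $\hat g$ of Lemma 3. At each $w$, we have $|\hat g-g_\theta|\le t/4$ except with probability $2e^{-c_1st^2}$, for an absolute constant $c_1$. So, for any $s>0$, (12) holds with
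$$\|Y_t\|_{L_p}\le C\big(d\phi(s/d)/m+e^{-c_1st^2}+p/m\big).\tag{13}$$

*The case $m\ge d$.* Put $\ell=\log(em/d)$ and $t=x\sqrt{\ell/d}$. Choose $s=dx^{-2}/c_1$ for $x\le1$, and $s=dx^{-7/4}/c_1$ for $x>1$. In the second range, $e^{-\ell x^{1/4}}\le(d/m)e^{-x^{1/4}}$. Hence the first two terms of (13) are at most $C(d/m)\min\{x^{-1/2},x^{-7/6}\}$. Integrating gives $\|Z\|_{L_p}\le C(P\sqrt\ell+p)/m$.

*The case $m<d$.* Put $t=x/\sqrt d$ and $t_1=(d/m)^3/\sqrt d$. For $t\ge t_1$, the choice $s=dx^{-7/4}/c_1$ bounds the first two terms of (13) by $C(d/m)x^{-7/6}$. Their integral over $t\ge t_1$ is at most $C/\sqrt m$. Therefore
$$\Big\|\sup_\theta\big[\mathsf E[g_\theta-t_1]_+-4\mathsf Ag_\theta\big]_+\Big\|_{L_p}\le C(m^{-1/2}+p/m).$$
For the remaining part $\min\{g_\theta,t_1\}$, take the cells of Lemma 1 with $s=d(m/d)^6$. Apply contraction and (8) in each cell, with $h=\min\{t_1,4\}$. A union bound over cells costs at most $Ct_1H_d(s)/m\le C/\sqrt d$. Therefore
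$$\Big\|\sup_\theta\big[\mathsf E\min\{g_\theta,t_1\}-2\mathsf Ag_\theta\big]_+\Big\|_{L_p}\le C\big(\sqrt{\log(ed/m)/m}+p/m\big).$$

The two cases, the first assertion, $Z\le4$ and $m\asymp n$ together prove the second assertion. ∎

**Proof of Theorem 1 and of the upper bound in Theorem 3.** For Theorem 3, read $P^{3/2}/n$ for $\rho$.

*Step 1: We bound the linear process.* Let $K=\{u\in\Theta:\mathsf E|\langle a,u\rangle|\le1/B\}$, and let $\mathcal R$ be the Rademacher complexity of $\{\langle a,u\rangle:u\in K\}$. Put
$$\hat r=\max\Big\{1/B,\ \sup_{u\in K}\mathsf A|\langle a,u\rangle|\Big\}.$$
Symmetrization and contraction give $\mathbb E\hat r\le1/B+2\mathcal R$. Conditionally on the triplets, Lemma 2 applies with $\Lambda=m\hat r$ and $k=\min\{B,P\}^2$. Since $\sqrt k\log(ed/k)\le CD/B$, Jensen's inequality yields
$$\mathcal R\le C\sqrt{\frac{(1/B+2\mathcal R)D}{Bm}},\qquad\text{and so}\qquad\mathcal R\le\frac CB\Big(\sqrt{\frac Dm}+\frac Dm\Big).$$

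*Step 2: We pass to the training triplets.* Define
$$Z_0=[(\mathsf E-\mathsf U)f_{\theta^*}]_+,\qquad Z_1=\sup_{u\in K}(\mathsf E-\mathsf U)\langle a,u\rangle,$$
$$Z_2=\max_{g\in\{f,b\}}\sup_{\theta\in\Theta}[\mathsf Eg_\theta-8\mathsf Ug_\theta]_+.$$
The functional $\mathsf U$ is the average, over permutations of the sample, of copies of $\mathsf A$ [9]. Each $Z_i$ is nonnegative and convex in $\mathsf U$, so its $L_p$ norm is at most that of its analogue for $\mathsf A$.

The functions in $Z_0$ and $Z_1$ are bounded by 2 and have variance at most $2/B$. Put $\eta=(D+Bp)/n$. By (7), Step 1, Lemma 4 and Markov's inequality for the $p$th moment, with probability at least $1-3e^{-p}=1-\delta$,
$$Z_0+Z_1\le C(\sqrt\eta+\eta)/B,\qquad Z_2\le C(\rho+\min\{1,p/n\}).\tag{14}$$
The minimum is justified by $Z_2\le4$.

*Step 3: We use optimality.* Assume (14), and let $\gamma=(\mathsf E-\mathsf U)f_{\hat\theta}$. We may suppose $\gamma>0$. Fix an absolute $c_0\le1$ such that $\eta\le c_0$ implies $Z_1\le1/(32B)$.

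If $\eta>c_0$, then (5) gives $B\gamma\le B\,\mathsf Ef_{\hat\theta}\le8+BZ_2\le C\Psi$.

Now let $\eta\le c_0$. The empirical objective at $\hat\theta$ is at most its value at $\theta^*$. Subtracting (6) gives $\mathsf Ub_{\hat\theta}\le(\mathsf E-\mathsf U)h_{\hat\theta}$. Hence
$$\gamma\le Z_0+(\mathsf E-\mathsf U)h_{\hat\theta}+7\mathsf Ub_{\hat\theta}+Z_2\le Z_0+8(\mathsf E-\mathsf U)h_{\hat\theta}+Z_2.$$
We have $h_{\hat\theta}\le f_{\hat\theta}$ by convexity, and $\mathsf Eh_{\hat\theta}\ge-1/B$ by (6). Thus
$$\mathsf E|h_{\hat\theta}|\le2\mathsf Ef_{\hat\theta}+1/B\le3/B+2\gamma.$$
It follows that $(\hat\theta-\theta^*)/(3+2B\gamma)\in K$, so
$$\gamma\le Z_0+8(3+2B\gamma)Z_1+Z_2\le Z_0+24Z_1+Z_2+\gamma/2.$$
Again $B\gamma\le C\Psi$. The gap of $M_z$ equals $\tau B\gamma$, which completes the proof. ∎

## C Proof of the Lower Bounds

By rescaling, take $\tau=1$ and $\mathcal X=[-2,2]^P$. Then $\varepsilon\le0.1$, $B\asymp1/\lambda$, and $\lambda$ is smaller than any prescribed absolute constant. Let $Q$ be the largest power of two with $4Q<P$, so that $Q\ge P/8$.

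**Lemma 5.** *There is an absolute $C_1$ with the following property. For each integer $1\le k\le Q/C_1$, there are $N\ge ck^2\log(eP/k)$ pairs $\alpha_t,\beta_t\in\{\pm1\}^Q$ such that every $S\in[-1,1]^N$ admits a matrix $W$ with*
$$\|W\|_1\le1,\qquad\alpha_t^TW\beta_t=S_t/(100k)\quad\text{for all }t.$$

*Proof.* Let $L\ge1$, $y\in\mathbb R^{kL}$, and let $v$ be a uniform sign vector. Split the coordinates into $L$ blocks of size $k$. By the Paley–Zygmund inequality and symmetry, each block $I$ satisfies $\langle v_I,y_I\rangle\ge\|y_I\|_2/2$ with probability at least $3/32$. Hence, with probability at least $(3/32)^L$,
$$\langle v,y\rangle\ge\|y\|_1/(2\sqrt k).\tag{15}$$
Halfspaces in $\mathbb R^{kL}$ have VC dimension $kL+1$, so $j$ samples estimate all their probabilities with expected uniform error at most $C\sqrt{kL/j}$ [4, Ch. 13]. There is thus a list $V_L$ of at most $kC_1^L$ sign vectors such that, for every $y$, a fraction at least $\frac12(3/32)^L$ of them satisfies (15).

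Let $Y\in\mathbb R^{k\times kL}$. Averaging over $V_1$ column by column gives $u\in V_1$ with $\|u^TY\|_1\ge3\|Y\|_1/(128\sqrt k)$. Some $v\in V_L$ then has $u^TYv\ge\|Y\|_1/(100k)$. By separation, the convex hull of $\{uv^T:u\in V_1,v\in V_L\}$ contains every matrix with entries of size at most $1/(100k)$.

Take $L=\lfloor\log(Q/k)/\log C_1\rfloor$ and $N=k^2L$. For $t=(i,j)$, let $\alpha_t=(u_i)_{u\in V_1}$ and $\beta_t=(v_j)_{v\in V_L}$, padded with ones. The coefficients of the convex combination form $W$. ∎

### C.1 The Common Configuration

Every distribution below has three kinds of points:

- *anchors* $-\varepsilon\mathbf 1$, with label 1;
- *neighbors* $-\zeta'$, with label 1;
- *impostors* $\zeta''$, with label 2.

Here $\zeta',\zeta''\in[0.9,1.1]^P$. Call a triplet *active* if it consists of an anchor, a neighbor and an impostor, in that order. The perturbation $\varepsilon\mathbf 1$ shows that an active triplet has
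$$\tilde\ell_M\ge[1+\zeta'^TM\zeta'-\zeta''^TM\zeta'']_+.\tag{16}$$
If $M$ has nonnegative entries, then $M(\zeta'+\zeta'')\ge0$, so this perturbation is optimal and equality holds.

If in addition $\|M\|_1\ge2$, all other triplets have zero loss. To check this, let $a$ be an upper bound on the coordinatewise distance from the perturbed first point to the second. Let $b$ be a lower bound on its coordinatewise distance to the third; these last differences have a common sign. We may take $(a,b)=(0.1,0.9)$, $(1.2,1.7)$ or $(0.3,0.8)$ when the first point is an anchor, a neighbor or an impostor, respectively. In each case $1+(a^2-b^2)\|M\|_1\le0$.

Next we realize bilinear forms by such matrices. For $\alpha,\beta\in\{\pm1\}^Q$ and $|h|\le1/50$, put
$$\xi(\alpha,\beta)=(\alpha,-\alpha,\beta,-\beta,0,\dots,0),\qquad\zeta(h,\alpha,\beta)=\sqrt{1+h-\tfrac1{800}}\;\mathbf 1+\tfrac1{20}\xi(\alpha,\beta).$$
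Then $\zeta\in[0.9,1.1]^P$. Denote the basis vectors of the four blocks by $e_{i,\pm}$ and $e'_{j,\pm}$. Given $\|W\|_1\le1$, write $W=W^+-W^-$, where $W^\pm$ have nonnegative entries with total sum 1. For $0<\nu\le1/100$, define
$$M_W=\frac1{8\nu}\sum_{i,j}\sum_{s,s'\in\{\pm\}}W^{ss'}_{ij}(e_{i,s}+e'_{j,s'})(e_{i,s}+e'_{j,s'})^T,$$
where $ss'$ is the product of the signs. This matrix is positive semidefinite and has nonnegative entries. Direct calculation gives $\|M_W\|_1=1/\nu$, $\mathbf 1^TM_W\xi=0$ and $\xi^TM_W\xi=(1+\alpha^TW\beta)/(2\nu)$. Therefore
$$\zeta^TM_W\zeta=\big(1+h+\alpha^TW\beta/800\big)/\nu.\tag{17}$$

We now treat the four quantities
$$T_1=\min\{1,\sqrt{D/n}\},\quad T_2=B\rho,\quad T_3=B\min\{1,p/n\},\quad T_4=\min\{1,\sqrt{Bp/n}\},$$
whose sum is at least $\Psi$.

### C.2 Fitting the Sampling Noise

Take the pairs of Lemma 5 and set
$$\mu=1/(80000k),\qquad q=\lambda/\mu,\qquad\nu=29\lambda,$$
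where $k$ is small enough that $q\le1/2$. Each kind of point has probability $1/3$. Within the neighbors, and within the impostors, a point is *rare* with probability $q$. Points that are not rare have $\zeta'=\mathbf 1$ or $\zeta''=\sqrt{1+\nu}\,\mathbf 1$. Rare points have
$$\zeta'=\zeta(\mu,s\alpha_t,s\beta_t)\qquad\text{or}\qquad\zeta''=\zeta(\nu-\mu,s\alpha_t,s\beta_t),$$
with a uniform index $t$ and a uniform sign $s$. The noise covariances cancel, giving
$$\mathbb E\zeta''\zeta''^T-\mathbb E\zeta'\zeta'^T=(\nu-2q\mu)\mathbf 1\mathbf 1^T=27\lambda\mathbf 1\mathbf 1^T.$$
By (16), $\tilde R(M)+\lambda\|M\|_1\ge1/27$ for every $M\succeq0$.

For $S\in[-1,1]^N$, let $M^S=M_W$ with $W$ from Lemma 5. By (17), its loss on an active triplet is
$$\frac{(1+S_{t'})\mathbb 1[\text{neighbor rare}]+(1-S_{t''})\mathbb 1[\text{impostor rare}]}{29q},\tag{18}$$
where $t',t''$ are the indices of the two points. Its population objective is $\frac2{27\cdot29}+\frac1{29}=\frac1{27}$, so every $M^S$ is a population minimizer. Since $M_z$ is an empirical minimizer,
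$$\tilde R(M_z)-\tilde R_n(M_z)\ge\max_S\big[\tilde R(M^S)-\tilde R_n(M^S)\big].\tag{19}$$

**The term $T_1$.** Let $n_0,n',n''$ count the three kinds of points, and let $n'_t,n''_t$ count the rare ones of index $t$. The bracket in (19) is affine in $S$ and has mean zero at $S=0$. Hence
$$\mathbb E\Gamma\ge\frac1{29q}\sum_{t=1}^N\mathbb E\frac{n_0|n'n''_t-n'_tn''|}{n(n-1)(n-2)}.$$
Given $n_0,n',n''$, the counts $n'_t,n''_t$ are independent binomials with success probability $\pi=q/N\le1/2$. A centered binomial $Y$ of variance $V$ has $\mathbb EY^4\le V+3V^2$, so Hölder's inequality gives $\mathbb E|Y|\ge\frac12\min\{V,\sqrt V\}$. Applying Jensen's inequality over $n'_t$, we get, conditionally,
$$\mathbb E|n'n''_t-n'_tn''|\ge n'\,\mathbb E|n''_t-n''\pi|\ge\tfrac14n'n''\min\{\pi,\sqrt{\pi/n}\}.$$
As $\mathbb E[n_0n'n'']=n(n-1)(n-2)/27$, it follows that $\mathbb E\Gamma\ge c\min\{1,\sqrt{N/(qn)}\}$. The largest admissible $k$ has order $\min\{B,P\}$ and gives $N/q\ge cD$. Thus $\mathbb E\Gamma\ge cT_1$.

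**The term $T_4$.** We may assume $Bp\le c_2n$ for a small absolute $c_2$, since otherwise $T_4\le CT_3$. Take $k=1$, so that $q\asymp1/B$, and $S=-\mathbf 1$. Put $\eta=\sqrt{p/(18qn)}\le1/2$.

We use the reverse Chernoff bound [11]: if $q,\eta\le1/2$ and $\eta^2qj\ge3$, then
$$\Pr[\mathrm{Bin}(j,q)\le(1-\eta)qj]\ge e^{-9\eta^2qj}.$$
Since $\delta$ is small, $p\ge216$ and $n$ is large. So $n''\ge n/4$ with probability at least $1/2$, and then $\eta^2qn''\ge3$. With probability at least $\frac12e^{-p/2}\ge\delta$, there are therefore at most $(1-\eta)qn''$ rare impostors. On this event, (18) and $n_0n'n''\le n^3/27$ give
$$\tilde R_n(M^S)\le(1+4/n)(1-\eta)\tilde R(M^S)\le(1-\eta/2)\tilde R(M^S).$$
By (19), $\Gamma\ge c\eta\ge cT_4$.

### C.3 Missing Part of the Distribution

Set $\nu=512\lambda$ and use four groups, each of probability $1/4$. The first three are the single points $-\varepsilon\mathbf 1$, $-\mathbf 1$ and $\sqrt{1+\nu}\,\mathbf 1$. The fourth contains rare impostors
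$$\zeta(\nu+\gamma/800,-\alpha_t,\beta_t),$$
each with conditional probability $q$, and puts its remaining mass on $\sqrt{1+\nu}\,\mathbf 1$. The pairs, the probability $q$ and the threshold $\gamma\in[0,1]$ are chosen below. By (17), $M_W$ has zero loss except on active triplets with a rare impostor, where its loss is
$$[\alpha_t^TW\beta_t-\gamma]_+/(800\nu).\tag{20}$$

Let $\mathcal E$ be the event that each of the first three groups receives at least $n/8$ points. Its probability is positive for every $n\ge3$ and tends to one, so it is at least $c$. On $\mathcal E$, (16) bounds the empirical objective below by
$$[1-\nu\|M\|_1]_+/512+\lambda\|M\|_1\ge\lambda/\nu.$$
Every $M_W$ with zero empirical loss then solves (2), so
$$\Gamma\ge cBq\sum_t[\alpha_t^TW\beta_t-\gamma]_+.\tag{21}$$
The population objective is also at least $\lambda/\nu$, and $M_W$ with $W=0$ has empirical objective $\lambda/\nu$ on every sample. Thus $\Gamma\ge0$ always. Below we condition on the group memberships, which determine $\mathcal E$. Each rare point is then unobserved with probability at least $(1-q)^n$.

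**The term $T_3$.** Use one rare point, with $\alpha=\beta=\mathbf 1$, $\gamma=0$ and $q=\min\{1/2,p/(4n)\}$. With probability at least $ce^{-p/2}\ge\delta$, the event $\mathcal E$ holds and this point is unobserved. Taking $W=e_1e_1^T$ in (21) gives $\Gamma\ge cT_3$.

**The term $T_2$ for $n\le P^2$.** Put $\ell=\log(eP^2/n)$ and use Lemma 5 with $k=\max\{1,\lfloor\sqrt{n/\ell}/(8C_1)\rfloor\}$. Then $N\ge cn$. Take $\gamma=0$ and $q=1/(N+n)$. Let $S_t=1$ if point $t$ is unobserved, which has probability at least $1/e$, and $S_t=0$ otherwise. By (21), $\mathbb E\Gamma\ge cBqN/k\ge cB\rho$.

**The term $T_2$ for $n>P^2$.** Let $L$ be the largest power of two not exceeding $\min\{Q,\log(en/P^2)\}$. Put $K=Q^2/L$ and $r=\max\{1,\lfloor L/8\rfloor\}$. There is a code $\mathcal C\subset\{\pm1\}^L$ of size $2^r$ whose distinct words have inner product at most $L/2$. For $r=1$, take $\pm\mathbf 1$. Otherwise choose words greedily, as each excludes at most a fraction $e^{-L/8}$ of the cube.

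Let $h_i$ and $h'_j$ be the rows of Hadamard matrices of orders $Q$ and $Q/L$. For each of the $K$ index pairs $(i,j)$ and each $\omega\in\mathcal C$, include a rare point with $\alpha=h_i$ and $\beta=h'_j\otimes\omega$. Take $\gamma=1/(2\sqrt K)$ and $q=r/(4n)$. This is admissible because $K2^rq\le Q^22^L/(4n)\le1/2$.

For any choice of $\omega_{ij}\in\mathcal C\cup\{0\}$, put
$$W=\frac1{Q^2\sqrt K}\sum_{i,j}h_i(h'_j\otimes\omega_{ij})^T.$$
Orthogonality gives $\|W\|_1\le Q\|W\|_F\le1$ and
$$h_i^TW(h'_j\otimes\omega)=\frac{\langle\omega_{ij},\omega\rangle}{L\sqrt K}.\tag{22}$$
This equals $2\gamma$ if $\omega=\omega_{ij}$, and is at most $\gamma$ otherwise.

For each $(i,j)$, the expected number of unobserved words is at least $2^r(1-q)^n\ge1$. The events that individual words are unobserved are pairwise negatively correlated. By the second moment method, some word is unobserved with probability at least $1/2$. Let $\omega_{ij}$ be such a word, or $0$ if there is none. The empirical loss is then zero, and (21) gives
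$$\mathbb E\Gamma\ge cBq\sqrt K\ge cBQ\sqrt L/n\ge cB\rho.$$

**Arbitrary perturbation sets.** Use the preceding code and matrices with $L=Q$, so that $K=Q$, $r\asymp Q$ and $\gamma=1/(2\sqrt Q)$. Place the anchors at the origin and leave them unperturbed, as in the case $\varepsilon=0$ above. Index the words of $\mathcal C$ by the subsets of $\{1,\dots,r\}$.

The rare points are now indexed by $(i,l)$ with $i\le Q$ and $l\le r$. Each has conditional probability $q=1/n$, which is admissible because $Qr\le n$. Each equals $\sqrt{1+\nu+(\gamma-1)/800}\,\mathbf 1$, except that its last coordinate encodes $(i,l)$ within $[0.9,1.1]$. No $M_W$ uses that coordinate.

When $(i,l)$ is the impostor of an active triplet, the adversary must add $\xi(-h_i,\omega)/20$ to it, for some word $\omega$ whose subset contains $l$. This respects the budget $\varepsilon=0.1$. No other point is perturbed.

For each $i$, let $\omega_i$ be the word whose subset is $\{l:(i,l)\text{ is unobserved}\}$, and form $W$ from these words. By (20) and (22), the adversarial loss is zero at observed rare points and $\gamma/(800\nu)$ at unobserved ones. The argument for (21) gives
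$$\mathbb E\Gamma\ge cBQr\gamma/n\ge cBP^{3/2}/n.$$

### C.4 Completion of the Proofs

The bounds for $T_3$ and $T_4$ already hold with probability at least $\delta$. Choosing the better of the distributions for $T_1$ and $T_2$ gives $\mathbb E[\Gamma]_+\ge c(T_1+T_2)$.

Since $D\ge B$ and $\rho\ge1/n$, Theorem 1 implies $\Pr[\Gamma>Cy(T_1+T_2)]\le3e^{-y}$ for all $y\ge2$. Hence $\mathbb E[\Gamma]_+^2\le C(T_1+T_2)^2$. By the Paley–Zygmund inequality, $\Gamma\ge c(T_1+T_2)$ with probability at least an absolute constant, which exceeds $\delta$.

Selecting the distribution for the largest of the four terms proves Theorem 2. The same argument with $T_2=BP^{3/2}/n$, using the upper bound of Theorem 3, proves the lower bound in Theorem 3. ∎
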